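# BEST ATTAINABLE RATES FOR PARAMETERS OF REGULAR VARIATION IN THE PRESENCE OF A LOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

Suppose that a density behaves near the origin like $x^{\alpha-1}$ times an unknown nonnegative polynomial in $\log(1/x)$ of degree at most $m$, with relative error $O(x^{\rho\alpha})$. Here $\rho$ is known, the parameters are bounded, and $\alpha$ and the constant coefficient are bounded away from zero. We show that the best uniform rate for estimating $\alpha$ is the $N$th root of $n^{-\rho/(2\rho+1)}$, where $N=2m+1$ for even $m$ and $N=2m$ for odd $m$. For $m\ge2$ we find the exact limit of the best coverage probability at this rate. At all but finitely many faster polynomial rates, the best coverage probability of a randomised estimator tends to zero or to the reciprocal of an explicit integer. If the leading coefficient is bounded away from zero, then only powers of $\log n$ are lost, and we determine them for both shape and scale.

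*Key words and phrases.* Regular variation, logarithmic factor, minimax coverage probability, Hermite–Padé approximation.

## 1. Introduction

Hall and Welsh (1984) studied densities of the form $C\alpha x^{\alpha-1}\{1+O(x^{\rho\alpha})\}$ near the origin. They proved that the best rate for estimating $\alpha$ from a random sample $X_1,\dots,X_n$ is
$$\delta_n=n^{-\rho/(2\rho+1)},$$
and that the best rate for $C$ is $\delta_n\log n$. Their model is not preserved when variables are multiplied. A product of $d+1$ independent variables with density $\alpha x^{\alpha-1}$ on $(0,1)$ has density proportional to $x^{\alpha-1}\{\log(1/x)\}^d$, and mixing or changing the unit produces other polynomials in $\log(1/x)$. We ask how much accuracy is lost when such a factor cannot be ruled out.

Fix an integer $m\ge1$ and positive constants $\alpha_0,C_0,\varepsilon,\rho,A,B$, with $\varepsilon<\min(\alpha_0,C_0)$. Let $\Theta$ be the compact set of pairs $\theta=(\alpha,P)$ such that $P(t)=c_0+c_1t+\dots+c_mt^m$ is nonnegative for $t\ge0$, and
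$$|\alpha-\alpha_0|\le\varepsilon,\qquad |c_0-C_0|\le\varepsilon,\qquad |c_i|\le B\quad(1\le i\le m).$$
Let $\mathcal D_m$ consist of the densities on the positive half-line which satisfy, for some $\theta\in\Theta$,
$$f(x)=\alpha x^{\alpha-1}P\{\log(1/x)\}\{1+r(x)\},\qquad |r(x)|\le Ax^{\rho\alpha},\qquad 0<x\le x_0. \tag{1.1}$$
Nothing is assumed beyond $x_0$. We take $x_0<1$ so small that, throughout $\Theta$, both $Ax_0^{\rho\alpha}$ and $\int_0^{x_0}\alpha x^{\alpha-1}P\{\log(1/x)\}\,dx$ are at most $\frac12$. Estimators may depend on the constants defining the class, and may be randomised. Our object of study is the best attainable coverage probability,
$$\Pi_n(a)=\sup_{\alpha_n}\ \inf_{f\in\mathcal D_m}\mathbb P_f(|\alpha_n-\alpha|\le a).$$

Put
$$l=2\lfloor m/2\rfloor,\qquad N=m+l+1,\qquad b_n=\delta_n^{1/N}.$$
We shall prove that $\Pi_n(a_n)\to1$ if and only if $a_n/b_n\to\infty$. The loss is therefore a power of $n$, and it depends on the parity of $m$. When $\rho=1$, the rate $n^{-1/3}$ becomes $n^{-1/6}$, $n^{-1/15}$, $n^{-1/18}$ and $n^{-1/27}$ for $m=1,2,3,4$. For $m\ge2$ we obtain the exact limit
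$$\lim_{n\to\infty}\Pi_n(\lambda b_n)=\Phi(z_\lambda),\qquad\lambda>0, \tag{1.2}$$
where $\Phi$ is the standard normal distribution function and $z_\lambda$ is given by (2.2).

As $\lambda\to0$, the right side of (1.2) tends to $\frac12$. This is the top step of a staircase. Put $\nu_j=1+\lfloor m/(2j)\rfloor$ for $j\ge1$, and $\nu_0=\infty$. Then for every $m\ge1$,
$$\lim_{n\to\infty}\Pi_n(\delta_n^{1/\zeta})=
\begin{cases}0,&0<\zeta<m+1,\\[2pt] 1/\nu_j,& m+2j-1<\zeta<m+2j+1,\quad j\ge1.\end{cases} \tag{1.3}$$
For $m=4$ the successive values are $0,\frac13,\frac12,1$, with jumps at $\zeta=5,7,9$. The reason is that $\alpha$ is a multiple zero of certain polynomials whose coefficients can be estimated at nearly the rate $\delta_n$. The data reduce the possible exponents to a short list well before they can identify the correct member of the list.

The least favourable densities have very small coefficients $c_1,\dots,c_m$. To describe the opposite situation, fix $0<\eta<\min(B,C_0-\varepsilon)$. Call $\theta$ *regular of degree* $d$ if $P$ has degree exactly $d$ and its leading coefficient $C=c_d$ is at least $\eta$. Let $\mathcal E_d$, $0\le d\le m$, be the corresponding subclass of $\mathcal D_m$. Its distribution functions satisfy $F(x)\sim Cx^\alpha\{\log(1/x)\}^d$, so that $C$ is the scale parameter. On $\mathcal E_d$ the best rates for $\alpha$ and $C$ prove to be, respectively,
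$$r_{n,d}=\delta_n(\log n)^{d(\rho+1)/(2\rho+1)}\qquad\text{and}\qquad r_{n,d}\log n .$$
For $d=0$ these are the rates of Hall and Welsh. When $m\ge2$ and $\lambda$ is given, a single procedure attains them for every $d$ and also attains (1.2).

The bounds of Hall and Welsh were developed further by Donoho and Liu (1991), Drees (1998) and Novak (2014). Carpentier and Kim (2015) and Boucheron and Thomas (2015) treated unknown $\rho$. The closest precedent for (1.2) is Drees (2001), who gave upper and lower bounds for the asymptotic minimax risk under zero-one loss near Pareto laws. A nonconstant logarithmic factor has second order parameter zero, and in that case the general theory of Smith (1987) and Drees (1998) provides only logarithmic rates. We know of no earlier minimax result for the model (1.1). A comparable gap between uniform and pointwise rates occurs for finite mixtures; see Heinrich and Kahn (2018).

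Several of our tools are borrowed. The least favourable polynomials are the simultaneous approximants to exponentials of Hermite (1873). Joining two models at a threshold, and comparing them by the Cauchy–Schwarz inequality, follows Hall and Welsh (1984) and Farrell (1972). Weight functions like the $\psi$ of Section 2 go back to Sacks and Ylvisaker (1978), and matching a linear statistic to a hardest pair of hypotheses is as in Donoho (1994).

Section 2 contains the bounds. Section 3 constructs estimators which attain them.

## 2. Bounds on attainable rates

For a monic real polynomial $q$ of degree $N$, put
$$\psi_q(u)=\operatorname{sgn}\{q(u)\}\,\{|q(u)|-e^{-\rho u}\}_+,\qquad J=\min_q\int_{-\infty}^\infty\psi_q(u)^2e^{-u}\,du .$$
Each $\psi_q$ vanishes for large negative $u$. The integral is a positive, continuously differentiable function of the lower coefficients of $q$, and it tends to infinity with them. The minimum is therefore attained and positive.

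Fix a minimiser $q$, write $\psi=\psi_q$, and let $I=\int|\psi(u)|e^{-(1+\rho)u}du$. The first order conditions, together with the identity $\psi q=\psi^2+|\psi|e^{-\rho u}$, give
$$\int\psi(u)u^ie^{-u}du=0\quad(0\le i<N),\qquad \int\psi(u)u^Ne^{-u}du=J+I. \tag{2.1}$$
Define
$$\kappa=\frac{m!\,l!}{(N-1)!\,N!},\qquad
z_\lambda=\Big\{\frac{(C_0-\varepsilon)J}{A^{1/\rho}}\Big\}^{1/2}\Big\{\frac\kappa2\Big(\frac{2\lambda}{\alpha_0+\varepsilon}\Big)^N\Big\}^{1+1/(2\rho)}. \tag{2.2}$$

**THEOREM 1.** *Let $j\ge0$ be an integer. If $0<a_n=o(\delta_n^{1/(m+2j+1)})$, then*
$$\limsup_{n\to\infty}\Pi_n(a_n)\le1/\nu_j .$$

**THEOREM 2.** *For each $\lambda>0$,*
$$\limsup_{n\to\infty}\Pi_n(\lambda b_n)\le\Phi(z_\lambda).$$
*In particular, $\Pi_n(a_n)\to1$ implies $a_n/b_n\to\infty$.*

**THEOREM 3.** *Let $0\le d\le m$. If $\inf_{f\in\mathcal E_d}\mathbb P_f(|\alpha_n-\alpha|\le a_n)\to1$, then $a_n/r_{n,d}\to\infty$. If $\inf_{f\in\mathcal E_d}\mathbb P_f(|C_n-C|\le a_n)\to1$, then $a_n/(r_{n,d}\log n)\to\infty$.*

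Throughout, $K$ and $c$ denote generic positive constants. We work with $Y=\log(1/X)$, and put $t_0=\log(1/x_0)$ and
$$G_\theta(t)=\alpha e^{-\alpha t}P(t).$$
Condition (1.1) says that for $t\ge t_0$ the density $g$ of $Y$ lies in the *band*
$$|g(t)-G_\theta(t)|\le Ae^{-\rho\alpha t}G_\theta(t).$$
Conversely, a measurable function $g$ in this band is nonnegative and has mass at most $\frac34$ on $[t_0,\infty)$. Spreading the remaining mass uniformly over $x_0<x<1$ gives a member of $\mathcal D_m$, which we call the *completion* of $g$. For parameters $\theta_i=(\alpha_i,P_i)$, $i=1,2$, we abbreviate $G_{\theta_i}$ to $G_i$.

We shall use the following classical fact (Pólya and Szegő, 1976, Part V, Problem 75).

**(Z)** *Let $p_i$ be real polynomials of degrees less than $k_i$, not all zero, and let the real numbers $\sigma_i$ be distinct. Then $\sum_i e^{\sigma_is}p_i(s)$ has fewer than $\sum k_i$ real zeros, counted with multiplicity.*

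In particular, the linear map from $(p_i)$ to the first $\sum k_i$ Taylor coefficients of the sum is bijective.

**LEMMA 1.** *Let $\theta_1,\theta_2\in\Theta$ and $T$ depend on $n$, with $T\to\infty$ and $(\alpha_2-\alpha_1)T\to0$. Put $s=t-T$ and $h=e^{-\rho\alpha_1T}$. Suppose that for a fixed $k$, a bounded sequence $\mu_n$, and all $t\ge t_0$,*
$$|G_2-G_1|\le\mu_nh(1+|s|)^kG_1,\qquad 0<nh^2G_1\le K(1+|s|)^ke^{-\alpha_1s}.$$
*Let $f_1$ be the completion of $G_1$. Then some $f_2\in\mathcal D_m$ with parameter $\theta_2$ satisfies $\int(f_2-f_1)^2/f_1=O(\mu_n^2/n)$.*

**PROOF.** Let $g_2(t)$ be the point of the band of $\theta_2$ nearest to $G_1(t)$, and let $f_2$ be its completion. For large $n$ and $t_0\le t\le T$ we have $G_2\ge G_1/2$ and $e^{-\rho\alpha_2t}\ge\frac12he^{\rho\alpha_1|s|}$. Hence $g_2=G_1$ when $s\le-K$, for a suitable $K$. Elsewhere $|g_2-G_1|\le|G_2-G_1|$. Therefore
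$$\int_{t_0}^\infty\frac{(g_2-G_1)^2}{G_1}\,dt\le\frac{K\mu_n^2}n\int_{-K}^\infty(1+|s|)^{3k}e^{-\alpha_1s}ds=O(\mu_n^2/n).$$
By the Cauchy–Schwarz inequality, the squared difference between the masses placed on $(x_0,1)$ is at most of the same order. These masses are at least $\frac14$, and the lemma follows. $\square$

**PROOF OF THEOREM 1.** Let $\nu\le\nu_j$ be a positive integer. Put $k=m+2j$ and $k_0=k-2j(\nu-1)$, so that $k_0\ge2j$. For $0\le i<\nu$, define
$$Q_i(\tau)=\frac1{k!}\int_0^\infty e^{-v}(v+i\tau)^{k_0}\prod_{p=1}^{\nu-1}\{v+(i-p)\tau\}^{2j}\,dv .$$
These are polynomials with $Q_i(0)=1$. The exact degree of $Q_0$ is $k-k_0\le m$, and that of each other $Q_i$ is $m$. All are strictly positive on $[0,\infty)$, because the factors which can change sign are raised to even powers.

For $\tau>0$, the substitution $v=\tau(y-i)$ yields Hermite's identity
$$Q_0(\tau)-e^{-i\tau}Q_i(\tau)=\frac{\tau^{k+1}}{k!}\int_0^ie^{-\tau y}\,y^{k_0}\prod_{p=1}^{\nu-1}(y-p)^{2j}\,dy. \tag{2.3}$$
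By analyticity it holds for all $\tau$. The right side is $O(|\tau|^{k+1})$ uniformly in $\tau\ge-1$.

Let $\gamma=3a_n$, define $T$ by $e^{-\rho\alpha_0T}=\delta_n$, and put $s=t-T$. Consider the functions
$$\alpha_0C_0e^{-\alpha_0t}e^{-i\gamma s}Q_i(\gamma s),\qquad0\le i<\nu .$$
The $i$th has the form $G_\theta$ with exponent $\alpha_0+i\gamma$. Since $\gamma T\to0$, its polynomial is positive on $[0,\infty)$ for large $n$, its constant coefficient tends to $C_0$, and its other coefficients tend to zero. Thus $\theta\in\Theta$ for large $n$.

By (2.3) and the identity $n\delta_n^{2+1/\rho}=1$, Lemma 1 applies to the functions with indices $0$ and $i$, with $\mu_n=K\gamma^{k+1}/\delta_n\to0$. We obtain $\nu$ members of $\mathcal D_m$ whose $n$-fold products are within $o(1)$ of one another in total variation. The events $\{|\alpha_n-\alpha_0-i\gamma|\le a_n\}$ are disjoint. One of them therefore has probability at most $1/\nu+o(1)$ under the corresponding density. Take $\nu=\nu_j$ if $j\ge1$, and let $\nu\to\infty$ if $j=0$. $\square$

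**PROOF OF THEOREM 2.** Take $2j=l$ and $\nu=2$ in the preceding construction. Then $k_0=m$, the polynomials $Q_0,Q_1$ have degrees $l,m$, and (2.3) gives
$$Q_0(\tau)-e^{-\tau}Q_1(\tau)=\kappa\tau^N+O(\tau^{N+1}),\qquad\tau\to0 .$$
Fix $\lambda'>\lambda$, and fix $\alpha,C$ with $|\alpha-\alpha_0|<\varepsilon$ and $|C-C_0|<\varepsilon$. Define $\gamma,h,T,s,u$ by
$$\gamma=2\lambda'b_n,\qquad h=\tfrac12\kappa(\gamma/\alpha)^N=Ae^{-\rho\alpha T},\qquad s=t-T,\qquad u=\alpha s .$$

We first perturb $Q_0$ and $Q_1$ so that the difference between the two models takes the shape of $q$. By (Z), there are polynomials $v_0,v_1$, of degrees less than $l$ and $m+1$, such that the first $N$ Taylor coefficients of $v_0(\tau)-e^{-\tau}v_1(\tau)$ equal those of $2hq(\alpha\tau/\gamma)$. When $l=0$ this means $v_0=0$. These Taylor coefficients are $O(\gamma)$, and hence so are the coefficients of $v_0$ and $v_1$.

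For large $n$, the polynomials $V=Q_0+v_0$ and $U=Q_1+v_1$ are therefore bounded below by a positive constant on $[-\gamma T,\infty)$. Moreover,
$$V(\tau)-e^{-\tau}U(\tau)=2hq(\alpha\tau/\gamma)+O(\gamma|\tau|^N+|\tau|^{N+1}) \tag{2.4}$$
uniformly in $\tau\ge-1$. For $|\tau|\le1$ this is Taylor's theorem. For $\tau>1$, the left side and the polynomial on the right are both $O(\tau^N)$.

Let
$$G_1(t)=\alpha Ce^{-\alpha t}V(\gamma s),\qquad G_2(t)=\alpha Ce^{-\alpha t}e^{-\gamma s}U(\gamma s).$$
As before, for large $n$ these correspond to points of $\Theta$, with exponents $\alpha_1=\alpha$ and $\alpha_2=\alpha+\gamma$. By (2.4), the ratio $(G_1-G_2)/(2hG_1)$ tends to $q(u)$ for each fixed $u$, and it is bounded by $K(1+|u|)^{N+1}$ for $t\ge t_0$.

For each $t$, choose $g_1(t)$ and $g_2(t)$ in the respective bands as close together as possible. If the bands meet, take the midpoint of their intersection. With $w_i=Ae^{-\rho\alpha_it}$,
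$$g_1-g_2=\operatorname{sgn}(G_1-G_2)\,(|G_1-G_2|-w_1G_1-w_2G_2)_+ .$$
Here $w_1=he^{-\rho u}$, and $w_2/w_1\to1$ for fixed $u$. Consequently
$$\frac{g_1-g_2}{2hg_1}\to\psi(u),\qquad \Big|\frac{g_1-g_2}{2hg_1}\Big|\le K(1+|u|)^{N+1}\,1\{u\ge-K\}. \tag{2.5}$$

Let $f_1,f_2$ be the completions of $g_1,g_2$, and put $\xi=f_2(X)/f_1(X)-1$, where $X$ has density $f_1$. Then $E\xi=0$. Note that
$$G_1\,dt=C(h/A)^{1/\rho}e^{-u}V(\gamma u/\alpha)\,du .$$
On $(x_0,1)$ the variable $\xi$ is a constant of size $O(h^{1+1/\rho})=o(n^{-1/2})$. Dominated convergence, using (2.5), now shows that
$$nE\xi^2\to4z^2,\qquad nE|\xi|^3\to0,\qquad\text{where}\quad z^2=CJA^{-1/\rho}\{\tfrac12\kappa(2\lambda'/\alpha)^N\}^{2+1/\rho}.$$

By Lyapunov's theorem and a Taylor expansion of the logarithm, the likelihood ratio $L_n=\prod(1+\xi_i)$ has a logarithm which is asymptotically normal under $f_1$, with mean $-2z^2$ and variance $4z^2$. The total variation distance between the two product measures is $E(1-L_n)_+$, and this tends to $2\Phi(z)-1$.

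Since $\gamma>2\lambda b_n$, the events $\{|\alpha_n-\alpha_i|\le\lambda b_n\}$, $i=1,2$, are disjoint. Their probabilities under the respective densities thus sum to at most $2\Phi(z)+o(1)$. Hence $\limsup\Pi_n(\lambda b_n)\le\Phi(z)$. Let $\lambda'\downarrow\lambda$, $\alpha\uparrow\alpha_0+\varepsilon$ and $C\downarrow C_0-\varepsilon$. The last assertion of the theorem follows because $\Pi_n$ is nondecreasing and $\Phi(z_\lambda)<1$. $\square$

**PROOF OF THEOREM 3.** Let $\alpha_1=\alpha_0$. If $d=0$, take $P_1=C=C_0$. If $d\ge1$, take $P_1(t)=C_0+Ct^d$ with $\eta<C<B$. Fix $\lambda>0$, and define $h,T,\gamma$ by
$$h=e^{-\rho\alpha_0T}=\{n(\log n)^d\}^{-\rho/(2\rho+1)},\qquad\gamma=\lambda r_{n,d}=\lambda h(\log n)^d .$$
Put $s=t-T$ and $p(s)=\alpha_0P_1(T+s)=\sum p_is^i$, so that $p_i=O(T^{d-i})$. Let $\bar p$ be the Taylor polynomial of degree $d$ of $e^{\gamma s}p(s)$, and set
$$G_2(t)=e^{-\alpha_0t-\gamma s}\bar p(s).$$
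This function has exponent $\alpha_2=\alpha_0+\gamma$. The coefficients of its polynomial $P_2$ converge to those of $P_1$, so for large $n$ the parameter $\theta_2$ lies in $\Theta$ and is regular of degree $d$. The leading coefficient of $P_2$ is
$$C_2=\frac{e^{\gamma T}}{\alpha_0+\gamma}\sum_{i=0}^d\frac{p_i\gamma^{d-i}}{(d-i)!}=C\big[1+\{d+1+o(1)\}\gamma T\big]. \tag{2.6}$$

For $t\ge t_0$, Taylor's theorem for the exponential gives
$$|p(s)-e^{-\gamma s}\bar p(s)|\le K\sum_{i=0}^d|p_i|\,|s|^i|\gamma s|^{d+1-i}\le K\gamma|s|^{d+1}.$$
Also $p(s)\ge c(1+t)^d\ge cT^d(1+|s|)^{-d}$ and $p(s)\le KT^d(1+|s|)^d$. Lemma 1 therefore applies with bounded $\mu_n$. The likelihood ratio of the two samples has bounded second moment under $f_1$. By the Cauchy–Schwarz inequality, events whose probability tends to zero under $f_1$ have the same property under $f_2$.

Under the first hypothesis of the theorem, it follows that $\alpha_n$ lies within $a_n$ of both $\alpha_1$ and $\alpha_2$ with $f_2$-probability tending to one. Thus $2a_n\ge\lambda r_{n,d}$ eventually. Under the second hypothesis we obtain $2a_n\ge|C_2-C|$ in the same way. Now use (2.6), the relation $T\sim\log n/\{\alpha_0(2\rho+1)\}$, and the fact that $\lambda$ is arbitrary. $\square$

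## 3. Attaining the bounds

We use a small part of the sample to form a confidence set for $\theta$. Let $n_1=\lfloor n/\log n\rfloor$, and let $\hat\pi_i$ be the proportion of $Y_1,\dots,Y_{n_1}$ lying in $[i,i+1)$. Define $\mathcal S$ to be the compact set of $\theta\in\Theta$ such that
$$\Big|\hat\pi_i-\int_i^{i+1}G_\theta(t)\,dt\Big|\le(\log n)^{m+2}\{e^{-(1+\rho)\alpha i}+n^{-1/2}e^{-\alpha i/2}\} \tag{3.1}$$
for all integers $i$ with $t_0\le i\le(\log n)/(\alpha_0-\varepsilon)$.

At the true parameter, the bias of $\hat\pi_i$ is at most $K(\log n)^me^{-(1+\rho)\alpha i}$, and its variance is at most $K(\log n)^{m+1}e^{-\alpha i}/n$. Chebyshev's inequality, summed over the $O(\log n)$ values of $i$, shows that
$$\inf_{f\in\mathcal D_m}\mathbb P_f(\theta\in\mathcal S)\to1. \tag{3.2}$$

Let $\theta_\pm=(\alpha_\pm,P_\pm)$ be points of $\mathcal S$ with the largest and smallest exponents. Here and below, choices from compact sets are made lexicographically. Whenever a construction is undefined, as when $\mathcal S$ is empty, we use the estimates $\alpha_0$ and $C_0$.

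Our first estimator $\hat\alpha_n$ depends on a number $\lambda>0$. If $\alpha_+-\alpha_-\le2\lambda b_n$, let $\hat\alpha_n=(\alpha_++\alpha_-)/2$. Otherwise define $h_n$ and $u_n$ by
$$h_n=\frac\kappa2\Big(\frac{2\lambda}{\alpha_0+\varepsilon}\Big)^N\delta_n=Ae^{-\rho u_n}.$$
Writing $u=\alpha_-t-u_n$, put
$$\phi(t)=\frac{e^{u_n}\psi(u)\,1\{u\le\log n\}}{P_-(t)},\qquad Z=\frac1{n-n_1}\sum_{i>n_1}\phi(Y_i),\qquad\Psi(\theta)=\int\phi\, G_\theta\,dt .$$
Let $\hat\alpha_n$ be the exponent of a point of $\mathcal S$ which minimises $|Z-\Psi(\theta)|$.

Our second procedure modifies the first when $\mathcal S$ contains a regular point $\tilde\theta=(\tilde\alpha,\sum\tilde c_it^i)$, of degree $d$ say. In that case define $T$ by
$$e^{-\rho\tilde\alpha T}=\{n(\log n)^d\}^{-\rho/(2\rho+1)}.$$
Let $\hat W(t)=\sum_{i=0}^{d+1}\hat W_it^i$ be the polynomial such that, for $0\le i\le d+1$, the integral of $e^{-\tilde\alpha t}\hat W(t)$ over $[T+i,T+i+1)$ equals the proportion of $Y_{n_1+1},\dots,Y_n$ in that interval. Let $\alpha_n^*$ be the point of $[\alpha_-,\alpha_+]$ nearest to $\tilde\alpha-\hat W_{d+1}/(\tilde\alpha\tilde c_d)$, and put
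$$C_n^*=\hat W_d/\alpha_n^*+\tilde c_{d-1}(\alpha_n^*-\tilde\alpha),\qquad \tilde c_{-1}=0 .$$
If $\mathcal S$ contains no regular point, let $\alpha_n^*=\hat\alpha_n$ and $C_n^*=C_0$.

**THEOREM 4.** *For each integer $j\ge1$ there is a constant $K$ such that*
$$\liminf_{n\to\infty}\Pi_n\{\delta_n^{1/(m+2j-1)}(\log n)^K\}\ge1/\nu_j .$$

**THEOREM 5.** *Fix $\lambda>0$. Whenever $a_n/b_n\to\infty$,*
$$\inf_{f\in\mathcal D_m}\mathbb P_f(|\hat\alpha_n-\alpha|\le a_n)\to1 .$$
*If $m\ge2$, then also*
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal D_m}\mathbb P_f(|\hat\alpha_n-\alpha|\le\lambda b_n)\ge\Phi(z_\lambda).$$

**THEOREM 6.** *For each $0\le d\le m$, uniformly over $\mathcal E_d$,*
$$\alpha_n^*-\alpha=O_p(r_{n,d}),\qquad C_n^*-C=O_p(r_{n,d}\log n).$$
*If $m\ge2$, both conclusions of Theorem 5 hold also for $\alpha_n^*$.*

Theorems 1 and 4 give (1.3), and Theorems 2 and 5 give (1.2).

The proofs rest on three deterministic lemmas about $\mathcal S$. We write $O^*(x)$ for $O\{x(\log n)^K\}$. All bounds are uniform over the data and over the points of $\mathcal S$. For $\theta_1,\theta_2\in\mathcal S$, put $\gamma=\alpha_2-\alpha_1$ and
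$$D(t)=e^{\alpha_2t}\{G_1(t)-G_2(t)\}=\alpha_1e^{\gamma t}P_1(t)-\alpha_2P_2(t)=\sum_{i\ge0}D_it^i. \tag{3.3}$$

**LEMMA 2.** *We have $|\gamma|^{2m+1}=O^*(\delta_n)$, and $D_i=O^*(\delta_n)$ for each fixed $i$.*

**PROOF.** Interchanging the two points multiplies $D$ by $-e^{-\gamma t}$, so we may suppose that $\gamma\ge0$. Let $T$ be the integer part of $\log n/\{\alpha_1(2\rho+1)\}$, and put
$$H(s)=e^{\alpha_1T}(G_1-G_2)(T+s).$$
By (3.1), the integrals of $H$ over $[i,i+1]$, $0\le i\le2m+1$, are $O^*(\delta_n)$.

The function $H$ solves the equation $(d/ds+\alpha_1)^{m+1}(d/ds+\alpha_2)^{m+1}H=0$. A solution for which all these integrals vanish has $2m+2$ zeros, and so vanishes identically by (Z). This is also true when $\alpha_1=\alpha_2$. The matrix taking the initial values $H(0),\dots,H^{(2m+1)}(0)$ to the integrals is therefore invertible. It is continuous in $(\alpha_1,\alpha_2)$, so its inverse is uniformly bounded. Using the differential equation for the higher derivatives, we conclude that each Taylor coefficient of $H$ is $O^*(\delta_n)$.

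The same is then true of
$$E(s)=e^{\alpha_2s}H(s)=e^{-\gamma T}D(T+s)=e^{\gamma s}p_1(s)-p_2(s),$$
where $p_1(s)=\alpha_1P_1(T+s)$ and $p_2$ are polynomials of degree at most $m$. If $\gamma>0$, the first $2m+2$ Taylor coefficients of $e^\tau p_1(\tau/\gamma)-p_2(\tau/\gamma)$ are $O^*(\delta_n\gamma^{-2m-1})$. By (Z) and the boundedness of $\gamma$, so are the coefficients of $p_1$. But $p_1(-T)=\alpha_1P_1(0)\ge c$. This proves the first assertion.

Every term of degree greater than $3m$ in the series for $E$ contains a factor $(\gamma s)^{2m+1}$. On the complex disc $|s|\le(\log n)^2$, these terms sum to $O^*(\gamma^{2m+1})=O^*(\delta_n)$. Thus $E=O^*(\delta_n)$ on the whole disc. Since $\gamma T\to0$, it follows that $D=O^*(\delta_n)$ on $|t|\le1$. Cauchy's estimates complete the proof. $\square$

For $k\ge m$, introduce the monic polynomial
$$R_{k,\theta}(y)=\frac1{G_\theta(0)}\frac{d^k}{dt^k}\{e^{yt}G_\theta(t)\}\Big|_{t=0}=\sum_{i=0}^m\frac{k!}{(k-i)!}\frac{c_i}{c_0}(y-\alpha)^{k-i}. \tag{3.4}$$
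Nonnegativity of $P$ implies $c_m\ge0$. Hence
$$R_{k,\theta}(y)=(y-\alpha)^{k-m}S(y),\qquad S\text{ monic of degree }m,\qquad S(\alpha)\ge0. \tag{3.5}$$
By Lemma 2 and the first expression in (3.4), the coefficients of $R_{k,\theta}$ vary by only $O^*(\delta_n)$ as $\theta$ ranges over $\mathcal S$.

We use a theorem of Ostrowski (1940); see also Bhatia, Elsner and Krause (1990). It states that if two monic polynomials of degree $k$ have bounded coefficients which differ by at most $\sigma$, then their zeros can be paired, with multiplicity, at distances $O(\sigma^{1/k})$. Therefore, for $\theta_1,\theta_2\in\mathcal S$,
$$\text{the zeros of }R_{k,\theta_1}\text{ and }R_{k,\theta_2}\text{ can be paired at distances }O^*(\delta_n^{1/k}). \tag{3.6}$$

**LEMMA 3.** *For each $j\ge1$, the exponents of the points of $\mathcal S$ are covered by at most $\nu_j$ intervals of length $O^*(\delta_n^{1/(m+2j-1)})$. In particular, $\alpha_+-\alpha_-=O^*(b_n)$.*

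**PROOF.** Put $k=m+2j-1$, and let $\omega$ bound the distances in (3.6). Fix one point of $\mathcal S$, and let $y_1,\dots,y_k$ be the zeros of its polynomial (3.4). Consider the connected components of
$$\bigcup_i\,[\operatorname{Re}y_i-\omega,\ \operatorname{Re}y_i+\omega].$$
Each has length at most $2k\omega$. Define the *weight* of a component to be the number of indices $i$ for which it contains $\operatorname{Re}y_i$. By (3.6), this is also the number of zeros of $R_{k,\theta}$ with real part in the component, for every $\theta\in\mathcal S$.

Call a component *occupied* if it contains the exponent $\alpha$ of some $\theta\in\mathcal S$. By (3.5), its weight is at least $2j-1$. Suppose that the weight is exactly $2j-1$. Then the factor $S$ in (3.5) has no zero with real part in the component, and so $S(\alpha)>0$. As $S$ is monic, it has an even number of real zeros to the right of $\alpha$. Its nonreal zeros occur in conjugate pairs. Hence the total weight strictly to the right of this component is even.

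Number the occupied components from right to left. We claim that the $i$th, together with all components to its right, has total weight at least $2ji-1$. This is clear for $i=1$. Suppose that it holds for $i$. If the next occupied component has weight at least $2j$, then it holds for $i+1$. If that component has weight $2j-1$, then the weight to its right is even, and so is at least $2ji$. Again the claim holds for $i+1$.

If there are $\nu$ occupied components, we obtain $2j\nu-1\le m+2j-1$. That is, $\nu\le\nu_j$. For the last assertion take $2j=l+2$, for which $\nu_j=1$ and $k=N$. $\square$

**PROOF OF THEOREM 4.** Choose one of the occupied components uniformly at random, and report its midpoint. The result follows from Lemma 3 and (3.2). $\square$

Since $N>m$, equations (3.3) and (3.4) show that $D_N=G_1(0)R_{N,\theta_1}(\alpha_2)/N!$. The polynomial $R_{N,\theta_1}$ vanishes at $\alpha_1$ and has derivative $NR_{N-1,\theta_1}$. Thus
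$$\Delta(\theta_1,\theta_2):=\frac{D_N}{G_1(0)}=\frac1{(N-1)!}\int_{\alpha_1}^{\alpha_2}R_{N-1,\theta_1}(y)\,dy. \tag{3.7}$$

**LEMMA 4.** *Fix $c>0$, and suppose that $\theta_1,\theta_2\in\mathcal S$ satisfy $\gamma\ge cb_n$. Then*
$$\Delta(\theta_1,\theta_2)\ge\{1-o(1)\}\kappa\gamma^N .$$
*Moreover, every point of $\mathcal S$ then has $c_i=O^*(b_n^i)$ for $1\le i\le m$.*

**PROOF.** By (3.5), $R_{N-1,\theta_1}(y)=(y-\alpha_1)^lS(y)$, and $R_{N-1,\theta_2}$ has a zero of multiplicity at least $l$ at $\alpha_2$. By (3.6), the polynomial $S$ has zeros $y_1,\dots,y_l$ within $O^*(\delta_n^{1/(N-1)})=o(\gamma)$ of $\alpha_2$. Hence
$$\prod_{i=1}^l(y-y_i)=(y-\alpha_2)^l+o(\gamma^l),\qquad\alpha_1\le y\le\alpha_2 .$$
If $m$ is even, this product is $S(y)$. Evaluating the beta integral in (3.7) then gives $\Delta=\{1+o(1)\}\kappa\gamma^N$.

If $m$ is odd, then $S$ has one further zero $y_0$. Put $w=S(\alpha_1)/\gamma^l$, which is nonnegative by (3.5). Since $l$ is even, $\alpha_1-y_0=w\{1+o(1)\}$. So on $[\alpha_1,\alpha_2]$,
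$$S(y)=(y-\alpha_1+w)(y-\alpha_2)^l+o\{(\gamma+w)\gamma^l\}.$$
Substituting in (3.7), we find that
$$\Delta=\{1+o(1)\}\Big[\kappa\gamma^N+\Big\{\frac{l!}{(N-1)!}\Big\}^2w\gamma^{N-1}\Big].$$
This proves the inequality. Since $\Delta=O^*(\delta_n)$ by Lemma 2, it also proves that $w=O^*(b_n)$.

In either case, all zeros of $R_{N-1,\theta_1}$ lie within $O^*(b_n)$ of $\alpha_1$. By (3.6) and Lemma 3, for every $\theta\in\mathcal S$ all zeros of $R_{N-1,\theta}$ lie within $O^*(b_n)$ of its exponent. The bounds on $c_i$ now follow from (3.4), on expressing the coefficients as elementary symmetric functions of the zeros. $\square$

**PROOF OF THEOREM 5.** Condition on the first subsample. By (3.2) we may assume that the true parameter $\theta$ lies in $\mathcal S$. If $\alpha_+-\alpha_-\le2\lambda b_n$, then $|\hat\alpha_n-\alpha|\le\lambda b_n$. Suppose from now on that $\alpha_+-\alpha_->2\lambda b_n$.

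For large $n$, the support of $\phi$ lies in $[t_0,(\log n)^2]$. On this interval, Lemma 4 shows that $P(t)=P(0)+O^*(b_n)$ for every point of $\mathcal S$. In particular, $\phi$ is well defined. For any $\theta_1,\theta_2\in\mathcal S$, Lemmas 3 and 4 show that the terms of degree greater than $N$ in (3.3) sum to $O^*(b_n^{N+1})$ there. Using Lemma 2 as well, we obtain on the same interval
$$\frac{G_1(t)-G_2(t)}{G_{\theta_-}(t)}=\frac{e^{(\alpha_--\alpha_2)t}D(t)}{\alpha_-P_-(t)}=\sum_{i=0}^N\frac{D_i}{G_1(0)}t^i+O^*(\delta_nb_n). \tag{3.8}$$

Now $\phi\, G_{\theta_-}dt=\psi(u)e^{-u}1\{u\le\log n\}\,du$. The truncation changes each integral in (2.1) by $O^*(n^{-1})$. Substituting $t=(u+u_n)/\alpha_-$ in (3.8) and integrating, we get
$$\Psi(\theta_1)-\Psi(\theta_2)=(J+I)\,\alpha_-^{-N}\Delta(\theta_1,\theta_2)+o(\delta_n). \tag{3.9}$$

Next consider the law of $Z$. On the support of $\phi$ we have, uniformly, $G_\theta/G_{\theta_-}\to1$ and $P_-(t)/c_0\to1$, where $c_0$ is the true constant coefficient. The relative remainder in (1.1) is at most $\{1+o(1)\}h_ne^{-\rho u}$ there. It follows that
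$$|EZ-\Psi(\theta)|\le\{1+o(1)\}h_nI,\qquad \operatorname{var}Z=\{1+o(1)\}\frac{e^{u_n}J}{nc_0}=O(\delta_n^2). \tag{3.10}$$
Also $E|\phi(Y)|^3=O(e^{2u_n})$. The Berry–Esseen bound for the standardised $Z$ is therefore $O\{(e^{u_n}/n)^{1/2}\}=O(\delta_n)$.

Let $\hat\theta$ be the minimising point in the definition of $\hat\alpha_n$. Then
$$|\Psi(\hat\theta)-\Psi(\theta)|\le2|Z-\Psi(\theta)|=O_p(\delta_n).$$
If $|\hat\alpha_n-\alpha|\ge b_n$, then Lemma 4 and (3.9) bound the left side below by $c|\hat\alpha_n-\alpha|^N$. Hence $\hat\alpha_n-\alpha=O_p(b_n)$ uniformly, which is the first assertion.

Now let $m\ge2$, and apply Lemma 3 with $2j=l$. Then $\nu_j=2$. Thus $\mathcal S$ splits into two groups, whose exponents lie within $O^*(\delta_n^{1/(N-2)})$ of $\alpha_-$ and of $\alpha_+$, respectively. It is enough that $\hat\theta$ should fall in the same group as $\theta$.

For two points of one group, (3.4), (3.7) and Lemma 4 give
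$$\Delta=O^*(\delta_n^{1/(N-2)}b_n^{N-1})=o(\delta_n).$$
By (3.9), $\Psi$ varies by $o(\delta_n)$ on each group. On the other hand, Lemma 4 and (3.9) give
$$\Psi(\theta_-)-\Psi(\theta_+)\ge\{2-o(1)\}h_n(J+I).$$
The wrong group can therefore be selected only if $Z$ departs from $\Psi(\theta)$ by at least $\{1-o(1)\}h_n(J+I)$, in the direction of the other group. By (3.10), this requires $Z$ to depart from $EZ$ by at least $\{1-o(1)\}h_nJ$ in that one direction. Finally,
$$\frac{h_n^2J^2}{\operatorname{var}Z}=\{1+o(1)\}\,nc_0JA^{-1/\rho}h_n^{2+1/\rho}\ge\{1+o(1)\}z_\lambda^2 .$$
The probability of selecting the wrong group is thus at most $\Phi(-z_\lambda)+o(1)$, uniformly. $\square$

**PROOF OF THEOREM 6.** Let $f\in\mathcal E_d$. Condition on a first subsample for which $\theta\in\mathcal S$, so that the regular point $\tilde\theta$ exists. Label $\theta$ and $\tilde\theta$ as $\theta_1$ and $\theta_2$ in such a way that their degrees satisfy $d_1\ge d_2$. If $C_1$ is the leading coefficient of $P_1$, then (3.3) gives
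$$D_{d_1+1}=\alpha_1\gamma\{C_1+O(\gamma)\}.$$
Since $C_1\ge\eta$, Lemma 2 shows that $\gamma=O^*(\delta_n)$. Applying the same lemma to $D_0,\dots,D_m$, we see that the coefficients of $P_1$ and $P_2$ differ by $O^*(\delta_n)$. In particular, $\tilde\theta$ has degree $d$ for large $n$.

On the intervals used to define $\hat W$ we therefore have
$$e^{\tilde\alpha t}G_\theta(t)=W(t)+O^*(\delta_n^2),\qquad W(t)=\alpha P(t)\{1-(\alpha-\tilde\alpha)t\}=\sum_{i=0}^{d+1}W_it^i .$$
After multiplication by $e^{\tilde\alpha T}$, each observed proportion differs from the corresponding integral of $e^{-\tilde\alpha t}W(t)$ by
$$O(T^de^{-\rho\alpha T})+O_p\{(T^de^{\alpha T}/n)^{1/2}\}+O^*(\delta_n^2)=O_p(r_{n,d}).$$

The matrix with entries $\int_i^{i+1}e^{-\tilde\alpha s}s^k\,ds$, $0\le i,k\le d+1$, has a uniformly bounded inverse, by the argument used in Lemma 2. So the coefficients of $\hat W-W$ in powers of $t-T$ are $O_p(r_{n,d})$. Consequently
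$$\hat W_{d+1}-W_{d+1}=O_p(r_{n,d}),\qquad\hat W_d-W_d=O_p(r_{n,d}\log n).$$
Here, with $c_{-1}=0$,
$$W_{d+1}=-\alpha C(\alpha-\tilde\alpha),\qquad W_d=\alpha C-\alpha c_{d-1}(\alpha-\tilde\alpha).$$
Thus $\tilde\alpha-\hat W_{d+1}/(\tilde\alpha\tilde c_d)=\alpha+O_p(r_{n,d})$. Projection onto $[\alpha_-,\alpha_+]$, which contains $\alpha$, cannot increase the error. The rate for $C_n^*$ then follows from the formula for $W_d$.

Now let $m\ge2$ and $f\in\mathcal D_m$. It suffices to show that, for large $n$, the presence of a regular point in $\mathcal S$ forces $\alpha_+-\alpha_-\le\lambda b_n$. For then $|\alpha_n^*-\alpha|\le\lambda b_n$ whenever $\theta\in\mathcal S$ and $\alpha_n^*\ne\hat\alpha_n$.

If the regular point has degree at least one, this follows from the last part of Lemma 4. If it has degree zero, take it as $\theta_1$ in (3.3). For any $\theta_2\in\mathcal S$ we then have
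$$D_{m+1}=G_1(0)\gamma^{m+1}/(m+1)!\,.$$
Hence $\gamma=O^*(\delta_n^{1/(m+1)})$. This is $o(b_n)$, because $N>m+1$ when $m\ge2$. $\square$

The restriction $m\ge2$ in the last part of Theorem 6 is necessary. When $m=1$, the density $f_1$ in the proof of Theorem 2 belongs to $\mathcal E_0$, and the two product measures are contiguous. An estimator with error $o_p(b_n)$ uniformly on $\mathcal E_0$ then has error $\{2\lambda'+o_p(1)\}b_n$ under $f_2$. Since $\lambda'$ is arbitrary, it cannot have error $O_p(b_n)$ uniformly on $\mathcal D_1$.

A polynomial loss remains even if all the coefficients $c_i$ are known to be nonnegative. In that case (3.3) gives $D_{m+1}\ge G_1(0)\gamma^{m+1}/(m+1)!$ for $\gamma\ge0$. By Lemma 2, the rate $\delta_n^{1/(m+1)}$ is then attainable up to a power of $\log n$. Its exponent cannot be improved, because the polynomials used in the case $j=0$ of Theorem 1 have nonnegative coefficients for large $n$.

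We have not determined the exact limiting coverage probability at the rate $b_n$ when $m=1$, or at the jumps of (1.3) other than $\zeta=N$. Nor have we treated unknown $\rho$.
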